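\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Expected Loss of an I.I.D.\ Sum:\\
An Elementary Proof of the Sharp Semiparametric Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\xi$ be a sum of $N$ independent and identically distributed real random
variables of which only the mean and the finite, positive variance are known.
Li and Prokhorov state that the expected loss $\E(\xi-q)^+$ is largest for
two-point summands, and they give the maximum in closed form. Their proof
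relies on a quantile bound that does not hold in general. The only other route
we know goes through a recent computer-assisted theorem on hypergraphs. We give
a short, self-contained proof for every $N$ and every $q$. When $q$ is the mean
of $\xi$, we combine the first-order conditions for a maximizer with a union
bound and Bessel's inequality. A thinning argument then covers all other $q$.
Every step can be checked by hand.
\end{abstract}

\section{Introduction}

The largest expected loss of a single random variable with given mean and
variance is attained by a two-point distribution. This fact underlies the
inventory rule of \citet{Scarf} and the option price bounds of \citet{Lo}. For
a sum $\xi$ of $N$ independent and identically distributed (iid) variables, the
problem is harder, because $\E(\xi-q)^+$ is a polynomial of degree $N$ in the
unknown distribution. The reduction of \citet{H55} to a few support points
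changes one summand at a time, so it does not keep the summands identically
distributed. \citet{M93} developed a Lagrange multiplier method for nonlinear
problems of this type, and \citet{M03} found sharp lower bounds for the mean
absolute deviation of an iid sum.

\citet{LP} identified the answer for the upper bound. Their Theorem~1 says that
two-point distributions suffice, and their Proposition~3 gives the optimal
value. They motivate the theorem with Korkine's identity, and their supplement
derives it from a bound on the quantiles of $\xi$. That bound already fails
for $N=2$ (Remark~\ref{R:counter}), so a different argument is needed.

The closest earlier work that supplies one is combinatorial. \citet{AK}
maximized the sum of squared degrees of a graph with given numbers of vertices
and edges. \citet{Leb} did the same for $N$-uniform hypergraphs on sufficiently
many vertices. These results are stronger than what is needed here, and their
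limiting form implies the bound on expected loss (Remark~\ref{R:hyper}).
According to Lebedev's outline, his proof rests on an inequality for sums of
independent variables. It is established by polynomial majorants for
$N=3,4,5$ and by nine trigonometric frequencies for larger $N$, with
machine-checked arithmetic certificates.

This paper proves the theorem and the formula of Li and Prokhorov without using
any of these results. The argument treats all $N\ge2$ together and has two
steps.

The first step settles the case of zero mean. The first-order conditions for a
maximizer determine the conditional probability and the conditional mean of the
loss, given one summand. Nonnegativity of a square then controls the
conditional second moment. We feed this estimate into a union bound if the
rescaled summand is close to a Bernoulli variable, and into Bessel's inequality
if it is not.

The second step reduces every other mean to zero mean by deleting summands at
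random. In particular, we never have to compare the local optima within the
two-point family, which Li and Prokhorov do by log-convexity.

The tools are classical. The perturbation of the distribution is of the kind
studied by \citet{M93}, and the orthogonal expansion is that of \citet{H48}.
Like Li and Prokhorov, we use Korkine's identity to estimate a covariance. The
thinning corresponds to adding isolated vertices to a hypergraph. We consider
iid summands only, as in the theorem of Li and Prokhorov.

Section~\ref{S:bench} records the two-point benchmark and the first-order
conditions. Section~\ref{S:tail} bounds the tail probability of a maximizer,
and Section~\ref{S:loss} deduces the theorem. Section~\ref{S:app} applies it to
inventory management, and Section~\ref{S:con} closes the paper.

\section{Benchmark Results}\label{S:bench}

Let $X,X_1,\dots,X_N$ be iid with mean $\mu$ and variance
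$\sigma^2\in(0,\infty)$, and let $\xi=X_1+\dots+X_N$. Subtracting $q/N$ from
each summand, we may take $q=0$. We write $x^+=\max(x,0)$ and
$\E[V;A]=\E[V\I_A]$, and we put
\[
\Gamma(t)=(1+t^2)^{-N},\qquad t_0=(2N-1)^{-1/2}.
\]

\subsection{Two-Point Distributions}

The two-point distributions with the given moments are
\begin{equation}\label{E:two}
\Pr(X=\mu+\sigma t)=\frac1{1+t^2},\qquad
\Pr(X=\mu-\sigma/t)=\frac{t^2}{1+t^2},\qquad t>0 .
\end{equation}

\begin{lemma}[Two-Point Benchmark]\label{L:two}
Under \eqref{E:two}, $\E\xi^+\ge N(\mu+\sigma t)\Gamma(t)$. If $\mu\ge0$, the
right side is maximized over $t\ge0$ at the positive root $\hat t$ of
\begin{equation}\label{E:root}
(2N-1)\sigma t^2+2N|\mu|t=\sigma .
\end{equation}
For $\mu=0$ this root is $t_0$.
\end{lemma}

\begin{proof}
Keep only the outcome in which every summand takes its higher value. The
derivative of the resulting bound has the sign of
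$\sigma(1+t^2)-2Nt(\mu+\sigma t)$.
\end{proof}

\begin{remark}\label{R:counter}
Proposition~1 of \citet{LP} asserts that
$\Pr(\xi\le N\mu-N\sigma t)\le\Gamma(t)$ for $t>0$, and their Corollary~1
restates this for quantiles. Take $N=2$, and let $X$ equal $-3$ with
probability $1/10$ and $1/3$ otherwise. Then $\mu=0$ and $\sigma=1$, but
$\Pr(\xi\le-8/3)=0.19>0.1296=\Gamma(4/3)$.
\end{remark}

\subsection{First-Order Conditions}

Fix $N\ge2$, and let $Z$ be the supremum of $\E\xi^+$ over all distributions
with $\mu=0$ and $\sigma=1$. Put $\lambda=Z/N>0$.

\begin{lemma}[First-Order Conditions]\label{L:foc}
The supremum is attained by a distribution with
$\gamma:=\Pr(\xi\ge0)\ge1/2$. For this distribution, define
\[
g(x)=\Pr(x+X_2+\dots+X_N\ge0),\qquad \psi(x)=\E(x+X_2+\dots+X_N)^+ .
\]
Then (a) $g(X)=\gamma+\lambda X$ almost surely, and
(b) $\psi(x)\le Z+\gamma x+\frac\lambda2(x^2-1)$ for every real $x$, with
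equality almost surely at $x=X$.
\end{lemma}

\begin{proof}
The distributions with $\E X=0$ and $\E X^2\le1$ form a weakly compact set on
which $\E\xi^+$ is continuous, because bounded second moments give tightness
and uniform integrability. So a maximizer exists, and by scaling it has
variance one. Since $\E\xi^+=\E(-\xi)^+$, we can arrange $\gamma\ge1/2$ by
changing the sign of $X$.

(a) Let $\tau$ be the standard deviation of $g(X)$. By symmetry and the
Cauchy--Schwarz inequality,
\[
Z=N\,\E[X_1;\xi\ge0]=N\Cov(X,g(X))\le N\tau .
\]
The variables $\tilde X_n=(g(X_n)-\gamma)/\tau$ are iid with mean zero and
variance one, so $Z\ge\E[\sum_n\tilde X_n;\xi\ge0]=N\tau$. Hence the
Cauchy--Schwarz inequality is an equality, which gives (a).

(b) Mix the distribution with a point mass at $x$ of weight $\varepsilon\ge0$.
The mixture has mean $\varepsilon x$ and variance
$1+\varepsilon(x^2-1)-\varepsilon^2x^2$. For iid summands drawn from it, the
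definition of $Z$ gives
\[
\E_\varepsilon[\xi-N\varepsilon x;\ \xi\ge0]
\le Z\sqrt{1+\varepsilon(x^2-1)-\varepsilon^2x^2}.
\]
The left side is a polynomial in $\varepsilon$, and equality holds at
$\varepsilon=0$. Comparing derivatives there yields
$N(\psi(x)-Z)-N\gamma x\le Z(x^2-1)/2$, which is the stated inequality. At
$x=X$ both sides of (b) have mean $Z$, so they agree almost surely.
\end{proof}

\section{Tail Probability}\label{S:tail}

Throughout this section, $N\ge2$ and $X$ is the maximizer of
Lemma~\ref{L:foc}. Put $t=\lambda/\gamma$, so that $Z=Nt\gamma$. Our aim is to
show that $\gamma\le\Gamma(t)$.

\subsection{Conditional Moments}

We rescale so that the optimal two-point distribution would live on $\{0,1\}$.
Define
\[
\beta=\frac1{1+t^2},\qquad p=1-\beta,\qquad a=Np,\qquad \eta=2a-1,\qquad
k=\frac\gamma\beta,
\]
\[
Y_n=\beta(1+tX_n),\qquad T=\sum_{n=1}^N(Y_n-\beta)=\beta t\xi,\qquad
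A=\{T\ge0\}.
\]
The aim now reads $\gamma\le\beta^N$. By Lemma~\ref{L:foc}(a), the generic
summand $Y=g(X)/k$ is bounded and nonnegative. Its moments satisfy
\[
\E Y=\E Y^2=\beta,\qquad \E(1-Y)=\E(1-Y)^2=p,\qquad \Var Y=p\beta .
\]

Let $T_y$ denote $T$ with $Y_1$ replaced by $y$, and let
$m_j(y)=\E[T_y^j;T_y\ge0]$. Lemma~\ref{L:foc} says that
\begin{equation}\label{E:m}
m_0(y)=ky,\qquad m_1(y)=\frac k2\,(y^2+\beta\eta)
\end{equation}
on a set $\mathcal Y\subset[0,\infty)$ with $\Pr(Y\in\mathcal Y)=1$. The
inequality in Lemma~\ref{L:foc}(b), taken at $x=-1/t$, reads
$m_1(0)\le k\beta\eta/2$. Hence $\eta\ge0$, that is, $a\ge1/2$.

We measure the distance from a Bernoulli variable by the \emph{defect}
\[
\delta=\frac{\E[Y(1-Y)^2]}{p\beta}\ge0,
\qquad\text{so that}\qquad \Cov(Y,Y^2)=p\beta(1+\delta).
\]
By \eqref{E:m} and symmetry,
\begin{equation}\label{E:T}
\E[T;A]=\E m_1(Y)=\gamma a,\qquad
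\E[T^2;A]=N\Cov(Y,m_1(Y))=\frac{\gamma a(1+\delta)}2 .
\end{equation}
Therefore $s:=\Var(T\mid A)=a(\delta-\eta)/2$. In particular, $\eta\le\delta$.

\begin{lemma}[Second Moments]\label{L:second}
Let $y<y'$ belong to $\mathcal Y$, and let $\bar y=(y+y')/2$. Then
\[
m_2(y')-m_2(y)\ge k\,(y'-y)\,(\bar y^2+\beta\eta).
\]
\end{lemma}

\begin{proof}
Let $d=y'-y$. Since $T_{y'}-d/2=T_y+d/2$ and
$\{T_y\ge0\}\subset\{T_{y'}\ge0\}$,
\begin{align*}
0&\le\E[(T_{y'}-d/2)^2;T_{y'}\ge0]-\E[(T_y+d/2)^2;T_y\ge0]\\
&=m_2(y')-m_2(y)-d\,\bigl(m_1(y')+m_1(y)\bigr)
+\tfrac{d^2}4\bigl(m_0(y')-m_0(y)\bigr).
\end{align*}
Substitute \eqref{E:m} and use $(y^2+y'^2)/2=\bar y^2+d^2/4$.
\end{proof}

\subsection{Small Defect}

Near a Bernoulli variable, we compute one weighted second moment exactly and
also bound it from below. The comparison gains a term of order $\delta$ and
loses a term of order $\delta^2$.

\begin{lemma}[Small Defect]\label{L:small}
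If $\delta\le1/4$, then $\gamma\le\beta^N$.
\end{lemma}

\begin{proof}
Here $\eta\le1/4$, so $a<1$. Let $H=1-\sum_n(1-Y_n)=T+1-a$, and define
\[
\varphi=m_2+2(1-a)m_1+(1-a)^2m_0,\qquad D(y)=\varphi(y)-ky^2+kp\eta y .
\]
Thus $\varphi(Y_1)=\E[H^2\I_A\mid Y_1]$. By \eqref{E:m} and
Lemma~\ref{L:second}, the slope of $D$ between two points of $\mathcal Y$ is at
least
\[
k\bigl[\bar y^2+\beta\eta+2(1-a)\bar y+(1-a)^2-2\bar y+p\eta\bigr]
=k(\bar y-a)^2 .
\]
So $D$ is nondecreasing on $\mathcal Y$. Since $\E[H\mid A]=1$, we also have
$\E\varphi(Y)=\gamma(1+s)$ and $\E D(Y)=\gamma(s+p\eta)$.

\emph{Step 1: $\eta$ is small relative to $\delta$.}
The average of $Y$ with weight $(1-Y)^2$ is $\beta\delta$, so some
$y\in\mathcal Y$ has $y\le\beta\delta$. Some $y\in\mathcal Y$ also has
$D(y)\le\E D(Y)$. The smaller of these two points has both properties; call it
$y_0$. The inequality $H^2\ge4(1-a)T$ gives
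$\varphi(y_0)\ge k(1-\eta)(y_0^2+\beta\eta)$, and hence
\[
s+p\eta\ \ge\ \frac{D(y_0)}\gamma
\ \ge\ \eta\Bigl[1-\eta-\frac{y_0}\beta\,(y_0-p)\Bigr]
\ \ge\ \eta\bigl[1-\eta-(\tfrac14-p)^+\bigr].
\]
Now $p+(\frac14-p)^+=\max(p,\frac14)\le(1+\eta)/4$, because $p\le a/2$. Also
$4s=(1+\eta)(\delta-\eta)$. It follows that
\[
(1+\eta)\,\delta\ge4\eta(1-\eta).
\]
With $\delta\le1/4$ this gives $16\eta^2-15\eta+1\ge0$, which is false on
$[1/12,1/4]$. Therefore
\begin{equation}\label{E:eta}
\eta<\tfrac1{12},\qquad \eta\le\tfrac{13}{44}\,\delta\le0.3\,\delta .
\end{equation}

\emph{Step 2: a union bound.}
For $y\ge0$ let $w_0(y)=1-((1-y)^+)^2$. Then $\E w_0(Y)\ge\beta$. Since
$\E(1-Y)=\E(1-Y)^2$,
\[
\E[(1-Y)w_0(Y)]=\E[(1-Y)^2\min(Y,1)]\in[0,p\beta\delta].
\]
Put $w=\beta w_0/\E w_0(Y)$ and $\pi=1-w$. Then $\pi$ is nonincreasing with
values in $[0,1]$, and
\[
\E w(Y)=\beta,\qquad \E\pi(Y)=p,\qquad 0\le\E[(1-Y)w(Y)]\le p\beta\delta .
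\]
Define
\[
J=\E\Bigl[H^2\prod_nw(Y_n)\Bigr],\qquad B=1-\frac N\beta\,\E[Y^2\pi(Y)].
\]
On $A$ we have $H>0$, and almost surely every $Y_n>0$ by \eqref{E:m}. So $J>0$.

Expand $H^2=1-\sum_n(1-Y_n^2)+\sum_{i\ne j}(1-Y_i)(1-Y_j)$, and note that
$\E[(1-Y^2)w(Y)]=\E[Y^2\pi(Y)]$. Independence gives
\begin{equation}\label{E:upper}
J\le\beta^N\bigl[B+a(a-p)\delta^2\bigr].
\end{equation}
For a lower bound, use $\prod_nw(Y_n)\ge\I_A\,(1-\sum_n\pi(Y_n))$ and
$\varphi(y)\le D(y)+ky^2$. Since $\pi$ and $D$ are monotone in opposite
directions, Chebyshev's association inequality gives
$\E[\pi(Y)D(Y)]\le p\,\E D(Y)$. Thus
\begin{equation}\label{E:lower}
J\ge\gamma(1+s)-N\,\E[\pi(Y)\varphi(Y)]\ge\gamma\bigl[B+(1-a)s-ap\eta\bigr].
\end{equation}

Suppose that $\gamma>\beta^N$. Then $J/\gamma<J/\beta^N$, so the bracket in
\eqref{E:lower} is strictly smaller than the one in \eqref{E:upper}. Cancel $B$
and multiply by $4/a$ to obtain
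\[
(1-\eta)(\delta-\eta)<4p\eta+4(a-p)\delta^2 .
\]
By \eqref{E:eta}, the left side is at least
$\frac{11}{12}\cdot0.7\,\delta\ge0.64\,\delta$. Since $p\le a/2$ and $a<13/24$,
the right side is at most $(1.2p+a-p)\delta\le1.1\,a\delta\le0.6\,\delta$. This
is a contradiction.
\end{proof}

\subsection{Large Defect}

Away from a Bernoulli variable, Bessel's inequality with terms of order at most
two is enough.

\begin{lemma}[Large Defect]\label{L:large}
If $\delta\ge1/4$, then $\gamma\le\beta^N$.
\end{lemma}

\begin{proof}
Write $v=\Var Y=p\beta$, $C=\Cov(Y,Y^2)=v(1+\delta)$ and $K=\Var(Y^2)$. For a
constant $c\ge0$, let
\[
f=(T+c)\,\I_A,\qquad
P=\sum_{i\ne j}(Y_i-\beta)(Y_j-\beta)
=\sum_n(Y_n-\beta)\bigl(T-(Y_n-\beta)\bigr).
\]
The constant $1$, the variables $f_n=\E[f\mid Y_n]-\E f$, and $P$ are mutually
orthogonal. Expanding $\E(f-\E f-\sum_nf_n-kP/2)^2\ge0$ gives
\begin{equation}\label{E:bessel}
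\E f^2\ge(\E f)^2+N\,\E f_1^2+k\,\E[fP]-\tfrac14k^2\,\E P^2 .
\end{equation}
Here $\E P^2=2N(N-1)v^2$. By \eqref{E:m} and \eqref{E:T},
\[
\E f=\gamma(a+c),\qquad
\E f^2=\gamma\bigl[\tfrac12a(1+\delta)+2ac+c^2\bigr],\qquad
\E f_1^2=k^2\bigl(\tfrac14K+cC+c^2v\bigr).
\]

It remains to estimate $\E[fP]$. With each $m_j$ evaluated at $Y$, symmetry
gives
\[
\E[fP]/N=\Cov(Y,m_2+cm_1)-\E[(Y-\beta)^2(m_1+cm_0)].
\]
Let $Y'$ be an independent copy of $Y$. Korkine's identity and
Lemma~\ref{L:second} yield
\[
\Cov(Y,m_2)=\tfrac12\E\bigl[(Y-Y')(m_2(Y)-m_2(Y'))\bigr]
\ge k\bigl(\tfrac14K+\beta\eta v\bigr).
\]
The other three terms follow from \eqref{E:m}:
\begin{gather*}
\Cov(Y,m_1)=\tfrac12kC,\qquad \E[(Y-\beta)^2m_0]=k(C-\beta v),\\
\E[(Y-\beta)^2m_1]=k\bigl(\tfrac12K-\beta C+a\beta v\bigr).
\end{gather*}
Altogether,
$\E[fP]\ge Nk\bigl[-\frac14K+\beta v(a+\delta)+c(\beta v-\frac12C)\bigr]$.

When we substitute into \eqref{E:bessel}, the terms in $K$ cancel. Put
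$r=1/\gamma$ and divide by $Nk^2\beta v=\gamma^2a$ to get
\[
r\Bigl[\frac{1+\delta}2+2c+\frac{c^2}a\Bigr]
\ge\frac{(a+c)^2}a+\delta+\frac{a+p}2+c+\frac{c(1+\delta)+2c^2}{2\beta}.
\]
Equivalently,
\[
(2-r)(1+\delta+4c)
\le2-3a-p+2c-\frac{c(1+\delta)+2c^2}\beta+\frac{2c^2(r-1)}a .
\]
Since $1\le r\le2$, this remains true when we replace $\delta$ by $1/4$,
$1/\beta$ by $1+p$, and $1/a$ by $2$. The choices $c=0$ and $c=1/8$ then give
\[
r\ge\ell_0:=\frac{2+12a+4p}5,\qquad r\ge\ell_1:=\frac{24+48a+19p}{29}.
\]
The first bound and $r\le2$ show that $a\le2/3$.

We finish by checking that $\beta^{-N}\le\max(\ell_0,\ell_1)$. Put
$z=1/N\in[0,1/2]$, so that $p=az$. The binomial series gives
\[
\beta^{-N}=\Phi(a,z):=\sum_{j\ge0}\frac{a^j}{j!}\prod_{i=0}^{j-1}(1+iz),
\qquad \Phi(a,0)=e^a,\qquad \Phi(a,\tfrac12)=(1-a/2)^{-2}.
\]
The coefficients are nonnegative, so $\Phi$ is convex in each variable
separately. The functions $\ell_0$ and $\ell_1$ are affine in each variable
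separately. Hence $\Phi\le\ell_i$ holds on a rectangle as soon as it holds at
the four corners. Table~\ref{Tab:corners} shows that $\Phi\le\ell_1$ on
$[\frac12,\frac47]\times[0,\frac12]$ and that $\Phi\le\ell_0$ on
$[\frac47,\frac23]\times[0,\frac12]$. Thus $r\ge\beta^{-N}$.
\end{proof}

\begin{table}[ht]
\caption{Corner Values}\label{Tab:corners}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccc}
$(a,z)$ & $(\frac12,0)$ & $(\frac12,\frac12)$ & $(\frac47,0)$ &
$(\frac47,\frac12)$ & $(\frac23,0)$ & $(\frac23,\frac12)$\\ \hline
$\Phi$ & $e^{1/2}<1.649$ & $16/9$ & $e^{4/7}<1.771$ & $49/25$ &
$e^{2/3}<1.948$ & $9/4$\\
$\ell_1$ & $48/29$ & $211/116$ & $360/203$ & $398/203$ & & \\
$\ell_0$ & & & $62/35$ & $2$ & $2$ & $34/15$
\end{tabular}
\end{table}

Lemmas~\ref{L:small} and~\ref{L:large} together prove the following.

\begin{proposition}[Tail Probability of a Maximizer]\label{P:tail}
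For $N\ge2$, the maximizer of Lemma~\ref{L:foc} satisfies
$\gamma\le\Gamma(\lambda/\gamma)$.
\end{proposition}

\begin{remark}\label{R:hyper}
By Lemma~\ref{L:foc}(a), the proposition says that
$\E g(X)^2\le\gamma^{2-1/N}$. If we view $A$ as an $N$-uniform hypergraph of
density $\gamma\ge1/2$, then $g$ is its degree function and $\gamma^{2-1/N}$ is
the value for a clique. This is the link with \citet{AK} and \citet{Leb}. Our
task is easier than theirs because we need the inequality only for a
distribution that satisfies \eqref{E:m}.
\end{remark}

\section{Expected Loss}\label{S:loss}

We return to arbitrary iid summands and any $N\ge1$.

\subsection{Zero Mean}

\begin{proposition}[Zero Mean]\label{P:zero}
For every distribution with mean $\mu$ and variance $\sigma^2$,
\[
\E(\xi-N\mu)^+\le N\sigma t_0\Gamma(t_0).
\]
\end{proposition}

\begin{proof}
For $N=1$ this is $\frac12\E|X-\mu|\le\sigma/2$. For $N\ge2$, let
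$t=\lambda/\gamma$ as above. Proposition~\ref{P:tail} and Lemma~\ref{L:two}
give $Z=Nt\gamma\le Nt\Gamma(t)\le Nt_0\Gamma(t_0)$.
\end{proof}

\subsection{Extreme Distribution}

\begin{theorem}[Extreme Distribution]\label{T:main}
Let $N\ge1$, $\mu\in\mathbb R$ and $0<\sigma<\infty$. Over all iid summands
with mean $\mu$ and variance $\sigma^2$,
\[
\max\E\xi^+=N\min(\mu,0)+\frac{N(|\mu|+\sigma\hat t)}{(1+\hat t^2)^N},
\qquad
\hat t=\frac{\sqrt{N^2\mu^2+(2N-1)\sigma^2}-N|\mu|}{(2N-1)\sigma}.
\]
The maximum is attained by the two-point distribution \eqref{E:two}, with
$t=\hat t$ if $\mu\ge0$ and with $t=1/\hat t$ if $\mu<0$.
\end{theorem}

\begin{proof}
We have $\E\xi^+=N\mu+\E(-\xi)^+$, and changing the sign of $X$ replaces $t$ by
$1/t$ in \eqref{E:two}. So we may assume that $\mu\ge0$. By Lemma~\ref{L:two},
it suffices to show that every distribution satisfies
$\E\xi^+\le N(\mu+\sigma t)\Gamma(t)$ for some $t\ge0$.

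Let $A=\{\xi\ge0\}$, $\gamma=\Pr(A)>0$ and $U_n=(X_n-\mu)/\sigma$. By symmetry,
$t=\E[U_n\mid A]\ge0$ does not depend on $n$, and
\[
\E\xi^+=N\gamma(\mu+\sigma t).
\]
Proposition~\ref{P:zero} gives $\gamma t\le t_0\Gamma(t_0)$. If
$\gamma\le\Gamma(t_0)$, we conclude that
$\E\xi^+\le N(\mu+\sigma t_0)\Gamma(t_0)$.

If $\gamma>\Gamma(t_0)$, choose $\theta\in(0,1)$ with
$\theta^N\gamma=\Gamma(t_0)$. Let $B_1,\dots,B_N$ be iid Bernoulli variables
with mean $\theta$, independent of the summands, and put $V_n=B_n(1+tU_n)$. The
$V_n$ are iid with mean $\theta$ and variance $\theta(1+t^2-\theta)$. The event
$A'=A\cap\{B_1=\dots=B_N=1\}$ has probability $\Gamma(t_0)$, and
$\E[V_n\mid A']=1+t^2$. Applying Proposition~\ref{P:zero} to the $V_n$, we get
\[
N\Gamma(t_0)(1+t^2-\theta)=\E\Bigl[\sum_n(V_n-\theta);A'\Bigr]
\le Nt_0\Gamma(t_0)\sqrt{\theta(1+t^2-\theta)} .
\]
Hence $1+t^2\le\theta(1+t_0^2)$. Taking $N$-th powers gives
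$\gamma\le\Gamma(t)$, so $\E\xi^+\le N(\mu+\sigma t)\Gamma(t)$.
\end{proof}

Theorem~\ref{T:main} contains Theorem~1 and Proposition~3 of \citet{LP}, whose
parameters are $\hat\beta_1=1/(1+\hat t^2)$ and
$\hat\beta_2=\hat t^2/(1+\hat t^2)$. For a general threshold $q$, replace $\mu$
by $\mu-q/N$.

\section{Application}\label{S:app}

In the inventory model of \citet{LP}, a firm stocks $q$ units against the total
demand $\xi$ and pays $b(\xi-q)^++h(q-\xi)^+$, where $b\ge h>0$. It minimizes
the worst expected cost over iid real-valued demands with mean $\mu$ and
variance $\sigma^2$. Let $\rho=b/(b+h)$.

\begin{corollary}[Inventory Level]
If $\rho\ge\Gamma(t_0)=(1-\frac1{2N})^N$, let $t>0$ solve $\Gamma(t)=\rho$.
Then $q=N\mu+\sigma\bigl(1-(2N-1)t^2\bigr)/(2t)$ is optimal, with cost
$bN\sigma t$. If $\rho<\Gamma(t_0)$, then $q=N\mu$ is optimal, with cost
$(b+h)N\sigma t_0\Gamma(t_0)$.
\end{corollary}

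\begin{proof}
Put $x=q-N\mu$ and $W(x)=\sup\E(q-\xi)^+$. The worst cost is
$(b+h)(W(x)-\rho x)$. Lemma~\ref{L:two}, applied to the variables $q/N-X_n$,
gives $W(x)\ge(x+N\sigma t)\Gamma(t)$ for all $x$ and all $t>0$. By
Theorem~\ref{T:main}, equality holds if $x\ge0$ and
$(2N-1)\sigma t^2+2xt=\sigma$. This proves the first case, in which $t\le t_0$.

In the second case, take $t=t_0$ to get $W(x)\ge W(0)+\Gamma(t_0)x$. The
reflection identity $W(x)=x+W(-x)$ then gives $W(x)\ge W(0)+(1-\Gamma(t_0))x$.
Since $1-\Gamma(t_0)\le\rho\le\Gamma(t_0)$, we obtain $W(x)-\rho x\ge W(0)$.
\end{proof}

The first case is the rule of Li and Prokhorov, who state it for all
$\rho\ge1/2$. The second case replaces it on the interval
$1/2\le\rho<\Gamma(t_0)$.

\section{Conclusion}\label{S:con}

For iid summands with known mean and variance, a two-point distribution
maximizes the expected linear loss, as Li and Prokhorov proposed. Thinning
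reduces the problem to zero mean. There, two first-order conditions and one
inequality for conditional second moments suffice. The proof relies on the
symmetry among the summands, and it does not address unequal means or variances.

\end{document}
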